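# On the Accuracy of Local Feasible Points in Dual Decomposition Under Additive and Bounded Errors: A Logarithmic–Polynomial Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual decomposition for consensus optimization, each of $m$ subsystems holds a feasible decision at every iteration. We ask how far the worst of these decisions can be from the optimum in the long run, when every transmitted decision carries an arbitrary error of norm at most $\varepsilon$. For unconstrained, smooth, strongly convex objectives and a standard range of constant stepsizes, the answer is a dichotomy. Fix the decision dimension $n$, the condition number $\kappa$, and a bound $d\ge2$ on the degrees of the network. The worst-case error is $\Theta(\varepsilon\log m)$ if $n=1$, $\kappa=1$, or $d=2$. In every other case it is $\varepsilon m^{\Theta(1)}$, with an exponent that we bound but do not determine. The polynomial growth is a nonlinear effect, since unconstrained quadratic objectives give at most polylogarithmic growth in $m$. For scalar decisions, we prove a logarithmic bound on every connected network under strong convexity alone, allowing constraints, nondifferentiable objectives, and nonsummable stepsizes.

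## I. Introduction

Many tasks in signal processing, learning, and control ask $m$ subsystems (SSs) to solve

$$
\text{minimize}\ \sum_{i=1}^m f_i(z)\qquad\text{subject to}\quad z\in\mathcal Y. \tag{1}
$$

Here $\mathcal Y\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $f_i:\mathbb R^n\to\mathbb R$ is a strongly convex function known to SS $i$. We denote the solution by $z^\star$.

In dual decomposition, each SS computes a local decision $y_i\in\mathcal Y$ and sends it to its neighbors. Abeynanda, Weeraddana, Lanel, and Fischione [1] study this method when the transmitted decisions have persistent bounded errors. They bound the distance to the optimum of the stacked decisions and of their exact network average.

Forming that average takes a further network-wide computation over the same imperfect channels. The feasible point for (1) that SS $i$ actually holds is its own $y_i$. We therefore study $\max_i\|y_i-z^\star\|$. The central question is whether small errors spread over a large network can concentrate at one SS.

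### A. Related Work

Inexact dual methods are analyzed in [1]–[3] through Euclidean and function-value estimates. At a single SS, the bounds of [1] grow polynomially with $m$. Without smoothness, they also scale as $\sqrt\varepsilon$, concern the best iterate, and assume that the multipliers stay bounded. Nondifferentiable objectives are left there for future work.

For scalar quadratic objectives of equal curvature, the iteration is the linear averaging scheme of Frasca, Carli, Fagnani, and Zampieri [4]. Logarithmic worst-case bounds on the root-mean-square error already appear in their work. Egert, Giesselmann, and Hoffmann [5] prove maximal $L^p$-regularity with constant $O(p)$ for symmetric contraction semigroups. With $p$ of order $\log m$, their estimate is a linear, continuous-time counterpart of our scalar bound. Our bound allows a different, possibly degenerate, nonlinearity at every SS.

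Our proofs draw on several earlier ideas.

- The inverse-Laplacian metric for nonlinear diffusion goes back to Brézis [6]. The projection we use in this metric is partial balayage, known on graphs as the divisible sandpile [7]. It has recently been used for weak-type estimates; see [8] and its references.
- Complex-valued singular solutions of linear parabolic equations were constructed by Frehse and Meinel [9] and by Mooney [10], whose self-similar examples motivated ours. Their coefficients depend on time. Here every SS must have one fixed convex objective, which we obtain by interpolating a prescribed trajectory, in the spirit of [11].
- The chain estimate adapts Campanato's iteration [12] and energy estimates for low-dimensional parabolic systems, cf. [13]. The quadratic estimate uses complex interpolation, as in [14].

**Table I. Long-run error at the worst SS.** All objectives are $\mu$-strongly convex. "Smooth" and "quadratic" include $\mathcal Y=\mathbb R^n$. The local condition number $\kappa_\varepsilon$ is defined in (5).

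| Result | Setting | Network | Bound |
|---|---|---|---|
| [1], Case 1 | differentiable, best iterate, multipliers within $D$ of optimal | chain | $O(m^{1/4}\sqrt{D\varepsilon/\mu})$ |
| [1], Case 2 | smooth | chain | $O(\sqrt\kappa\,m^{3/2}\varepsilon)$ |
| Theorem 1 | $n=1$, constraints and nonsmoothness allowed | any | $O(\varepsilon\log(m\kappa_\varepsilon))$ |
| Proposition 1 | some quadratics | chain | $\Omega(\varepsilon\min\{m,\log(m\kappa)\})$ |
| Theorem 2 | $n\ge2$, any $\kappa>1$, some smooth objectives | some trees of degree 3 | $\Omega_\kappa(\varepsilon m^{c(\kappa)})$, $c(\kappa)>0$ |
| Theorem 3 | smooth | chain or ring | $O(\kappa^5\varepsilon\log m)$ |
| Proposition 2 | quadratic | any | $O(\sqrt\kappa\,\varepsilon\log^3(m\kappa))$ |

### B. Our Contribution

All results concern fixed, connected, undirected networks with degrees at most $d$, and stepsizes at most $\mu/(2d)$.

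1. *Scalar decisions.* Under strong convexity alone, every SS eventually stays within $C\varepsilon\log(m\kappa_\varepsilon)$ of $z^\star$, where $C$ is an absolute constant (Theorem 1). No spectral gap or multiplier bound enters. The order is optimal for large $m$ and condition numbers up to $2^m$ (Proposition 1).
2. *Concentration of errors.* For $n\ge2$ and every $\kappa>1$, some smooth problems on trees of degree three amplify adversarial errors by a power of $m$ (Theorem 2). Unconstrained quadratic problems cannot do so (Proposition 2).
3. *Classification.* For smooth unconstrained problems and constant stepsizes, the worst-case growth is logarithmic exactly when $n=1$, $\kappa=1$, or $d=2$. Otherwise it is polynomial (Theorem 4).

### C. Notation

The norm $\|\cdot\|$ is Euclidean, and $x_\pm=\max\{\pm x,0\}$. Positive absolute constants $C,c$ may change from line to line. Constants such as $c_\kappa$ depend only on their subscript.

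The network is a connected simple graph on $m\ge2$ nodes with degrees at most $d$, where $d\ge2$. Its Laplacian acts by $(Wx)_i=\sum_{j\sim i}(x_i-x_j)$, and $\Delta=-W$. The nonzero eigenvalues of $W$ satisfy

$$m^{-2}\le\lambda_2\le\lambda_{\max}\le\min\{2d,m\}.$$

On vectors with $\sum_i x_i=0$ we use the norm $\|x\|_*=\langle x,W^\dagger x\rangle^{1/2}$, where $W^\dagger$ is the pseudoinverse.

### D. Organization of the Paper

Sections II and III give the algorithm and the assumptions. Section IV contains the main results, and Section V concludes. Three proofs are placed in appendices.

## II. Dual Decomposition Applied to (1)

Give each SS a copy of $z$ and dualize the constraints that neighboring copies agree. SS $i$ then sees a net price $u_i$, where $\sum_i u_i=0$. It responds with

$$
\phi_i(u_i)=\arg\min_{y\in\mathcal Y}\ \{f_i(y)-\langle u_i,y\rangle\}.
$$

Dual gradient ascent takes the form $u\mapsto u-\gamma W\phi(u)$. If $f_i$ is $\mu$-strongly convex, then

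$$
\langle v-v',\phi_i(v)-\phi_i(v')\rangle\ge\mu\|\phi_i(v)-\phi_i(v')\|^2. \tag{2}
$$

In particular, $\phi_i$ is $1/\mu$-Lipschitz.

Optimality of $z^\star$ gives $g_i\in\partial f_i(z^\star)$ and a normal vector $\nu$ to $\mathcal Y$ at $z^\star$ with $\sum_i g_i+\nu=0$. The prices $u_i^\star=g_i+\nu/m$ sum to zero and satisfy $\phi_i(u_i^\star)=z^\star$.

## III. Inexact Algorithm

**Algorithm 1.** Start from any $u^0$ with $\sum_i u_i^0=0$. For $k=0,1,\dots$, each SS $i$ does the following.

1. Compute $y_i^k=\phi_i(u_i^k)$.
2. Transmit $\hat y_i^k=y_i^k+r_i^k$.
3. Set $u_i^{k+1}=u_i^k+\gamma_k\sum_{j\sim i}(\hat y_j^k-\hat y_i^k)$.

On a chain, this is Algorithm 2 of [1], with $u_i=\lambda_{i-1}-\lambda_i$ in the notation used there. On other graphs, it is the method of [1, Appendix B]. As in [1], the sender and its neighbors use the same distorted value.

**Assumption 1 (Bounded Distortion).** For some $\varepsilon>0$, $\|r_i^k\|\le\varepsilon$ for all $i,k$.

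**Assumption 2 (Strong Convexity and Stepsizes).** Each $f_i$ is $\mu$-strongly convex, $0<\gamma_k\le\mu/(2d)$, and $\sum_k\gamma_k=\infty$.

When $d$ is the maximum degree, this stepsize limit is within a factor of two of the limit $\mu/\lambda_{\max}$ in [1].

**Assumption 3 (Smooth Setting).** We have $\mathcal Y=\mathbb R^n$, each $\nabla f_i$ is $L$-Lipschitz, and $\gamma_k=\gamma$ is constant. We write $\kappa=L/\mu$.

The *error floor* of an instance is

$$
\mathcal F=\sup\ \limsup_{k\to\infty}\ \max_i\|y_i^k-z^\star\|, \tag{3}
$$

where the supremum is over initial prices and over errors satisfying Assumption 1.

## IV. Convergence Analysis

### A. Key Remarks and Related Results

Multiplying the objectives, prices, and stepsizes by one positive constant leaves the decisions unchanged. Replacing each $f_i$ by $t^2f_i(\cdot/t)$ multiplies the prices, decisions, and errors of a run by $t$. We use these scalings freely.

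**Lemma 1.** Suppose Assumptions 1–3 hold.

1. The iterates are bounded, and $\mathcal F\le4\kappa d\,m^{5/2}\varepsilon$.
2. If some finite run from $u^0=u^\star$ reaches $\|y_i^K-z^\star\|\ge R$, then $\mathcal F\ge R$.

*Proof.* For zero-sum $u,u'$, put $e=u-u'$ and $a=\phi(u)-\phi(u')$. By (2), $\gamma\langle a,Wa\rangle\le\langle e,a\rangle$. Smoothness gives $\langle e,a\rangle\ge\|e\|^2/L$. Hence

$$
\|e-\gamma Wa\|_*^2\le\|e\|_*^2-\gamma\langle e,a\rangle\le(1-\gamma\lambda_2/L)\|e\|_*^2. \tag{4}
$$

The errors add at most $\gamma\varepsilon\sqrt{m\lambda_{\max}}$ to $\|u^k-u^\star\|_*$ per step. The upper limit of this norm is therefore at most $2L\varepsilon\sqrt{m\lambda_{\max}}/\lambda_2$. Part 1 follows from $\|y_i^k-z^\star\|\le\sqrt{\lambda_{\max}}\,\|u^k-u^\star\|_*/\mu$.

For part 2, alternate the given block of errors with sufficiently long error-free stretches. By (4), the blocks can be made to start arbitrarily close to $u^\star$, and they then stay equally close to the given run. ∎

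### B. Case 1: Scalar Decisions under Strong Convexity Alone

For $n=1$, define

$$
\kappa_\varepsilon=\max_i\frac{\max\partial f_i(z^\star+30\varepsilon)-\min\partial f_i(z^\star-30\varepsilon)}{60\mu\varepsilon}\ \ge1. \tag{5}
$$

**Theorem 1.** Let $n=1$, and suppose Assumptions 1 and 2 hold. In every run of Algorithm 1, for all sufficiently large $k$,

$$
\max_i|y_i^k-z^\star|\le C\varepsilon\log(m\kappa_\varepsilon).
$$

**Remark 1.** If the derivatives are $L$-Lipschitz, then $\kappa_\varepsilon\le L/\mu$. If the subgradients in (5) are merely bounded by $G$, then $\kappa_\varepsilon\le G/(30\mu\varepsilon)$. Thus every fixed scalar problem has floor $O(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$. The averaged feasible point of [1] inherits the bound. The theorem also applies to each coordinate of a coordinatewise separable problem on a box.

The proof uses one potential for each level $t$. It measures the distance from the current prices to prices at which no decision exceeds $t$.

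Normalize $z^\star=0$ and $\mu=\varepsilon=1$. By reflection, it suffices to bound the decisions from above, so we may assume $\sup\mathcal Y>30$. For $t\ge0$, let $b_i(t)=\max\partial f_i(t)$ if $t<\sup\mathcal Y$, and $b_i(t)=\infty$ otherwise. Then $\phi_i(v)\le t$ exactly when $v\le b_i(t)$. Also $\phi_i(b_i(t))=t$ when $b_i(t)$ is finite. Define

$$
K_t=\Big\{p:\ \sum_i p_i=0,\ \ p_i\le b_i(t)\text{ for all }i\Big\},\qquad V_t(u)=\tfrac12\min_{p\in K_t}\|u-p\|_*^2.
$$

The set $K_t$ contains $u^\star$. For zero-sum $u$ and $y=\phi(u)$, put

$$x_i(t)=(u_i-b_i(t))_+,\qquad X(t)=\sum_i x_i(t).$$

The function $x_i$ is nonincreasing, vanishes for $t\ge y_i$, and satisfies $x_i(t)\ge y_i-t$.

**Lemma 2.** Let $u'=u-\gamma W(y+r)$, where $|r_i|\le1$ and $0<\gamma\le1/(2d)$. For all $t\ge0$,

$$
\frac{\max_i x_i(t)^2}{2m}\le V_t(u)\le\frac m2X(t)^2, \tag{6}
$$

$$
V_t(u')-V_t(u)\le-\frac\gamma2\sum_i\Big[x_i(t)(y_i-t-6)-\mathbf 1\{y_i>t-2\}\Big]. \tag{7}
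$$

*Proof.* Both claims are trivial for $t\ge\sup\mathcal Y$. Otherwise, let $p$ attain $V_t(u)$, put $e=u-p$, and suppress the argument $t$.

The optimality conditions give $e=Wo$ for some $o\ge0$ with $o_i(b_i-p_i)=0$. If $o_i=0$, then $(Wo)_i\le0$. Thus $e_i>0$ implies $p_i=b_i$, while $e_i\le0$ implies $u_i\le b_i$. It follows that

$$
(e_i)_+=x_i,\qquad \sum_i(e_i)_-=X. \tag{8}
$$

The lower bound in (6) follows from $\lambda_{\max}\le m$. For the upper bound, Cauchy–Schwarz along a path gives

$$2V_t=\langle e,o\rangle\le X(\max o-\min o)\le X\sqrt{m\langle o,Wo\rangle}=X\sqrt{2mV_t}.$$

To prove (7), we move $p$ together with $u$. Let $\Pi_i$ be the projection onto the interval $I_i=[t-2(b_i-p_i),\,t]$. Set $q_i=\Pi_i(y_i+r_i)$ and $g=y+r-q$. Then $p-\gamma Wq\in K_t$, because

$$p_i+\gamma\sum_{j\sim i}(q_j-q_i)\le p_i+2\gamma d(b_i-p_i)\le b_i.$$

Consequently,

$$
V_t(u')\le\tfrac12\|e-\gamma Wg\|_*^2\le V_t(u)-\gamma\sum_i\big(e_ig_i-\tfrac12g_i^2\big). \tag{9}
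$$

Write $g_i=a_i+\theta_i$, where $a_i=y_i-\Pi_i(y_i)$ and $|\theta_i|\le1$. We claim that $a_i$ lies between $0$ and $e_i$. If $e_i>0$, then $I_i=\{t\}$ and $0<a_i=y_i-t\le e_i$. If $e_i\le0$, the claim follows from

$$
0\le t-y_i\le b_i-u_i=(b_i-p_i)+(e_i)_-. \tag{10}
$$

Therefore

$$
e_ig_i-\tfrac12g_i^2=e_ia_i-\tfrac12a_i^2+(e_i-a_i)\theta_i-\tfrac12\theta_i^2\ \ge\ \tfrac12x_i(y_i-t)-|e_i|-\tfrac12\theta_i^2.
$$

If $y_i\le t-2$ and $(e_i)_-\le1/2$, then (10) gives $[y_i-1,y_i+1]\subseteq I_i$, so $\theta_i=0$. In all cases, then,

$$\tfrac12\theta_i^2\le(e_i)_-+\tfrac12\mathbf 1\{y_i>t-2\}.$$

Insert these estimates in (9). By (8), $\sum_i(|e_i|+(e_i)_-)=3X$, which gives (7). ∎

*Proof of Theorem 1.* With the weight $w(t)=\exp(t/8)$, define

$$
\mathcal V=\int_0^\infty wV_t\,dt,\qquad D_i=\int_0^\infty wx_i\,dt,\qquad D=\sum_iD_i,
$$

$$
J_i=\int_0^\infty w(t)\big[x_i(t)(y_i-t-6)-\mathbf 1\{y_i>t-2\}\big]\,dt.
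$$

All integrands are bounded and have bounded support.

Suppose $y_i\ge30$. The function $h(s)=x_i(y_i-s)$ is nondecreasing on $[0,y_i]$, so $h(s)(s-7)\ge h(7)(s-7)$. Moreover, $h(7)\ge7$ and

$$\int_0^{y_i}(s-7)\exp(-s/8)\,ds=8\big[1-(y_i+1)\exp(-y_i/8)\big]\ge2.$$

Hence $J_i-D_i\ge14w(y_i)-8w(y_i+2)\ge0$.

Suppose instead $y_i<30$. Then $x_i(t)\le b_i(30)-b_i(0)\le60\kappa_\varepsilon$, and the integrands of $J_i$ and $D_i$ vanish for $t\ge32$. Hence $J_i\ge D_i-C_1\kappa_\varepsilon$.

Integrating (7) now yields

$$
\mathcal V^{k+1}\le\mathcal V^k-\frac{\gamma_k}2\big(D^k-C_1m\kappa_\varepsilon\big). \tag{11}
$$

We also have $X(t)\le X(0)\le X(1)+60m\kappa_\varepsilon\le D+60m\kappa_\varepsilon$. By (6),

$$\mathcal V\le\frac m2(D+60m\kappa_\varepsilon)D.$$

For a suitable $C_2$, the inequality $\mathcal V^k>C_2m^3\kappa_\varepsilon^2$ therefore forces $D^k\ge2C_1m\kappa_\varepsilon$. In that case $\mathcal V$ drops by at least $\gamma_kC_1m\kappa_\varepsilon/2$. In any step it rises by at most $C_1m\kappa_\varepsilon$. Since $\sum_k\gamma_k=\infty$, we obtain $\mathcal V^k\le Cm^3\kappa_\varepsilon^2$ for all large $k$.

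Finally, if $y_i\ge2$, integrating the lower bound in (6) over $[y_i-2,y_i-1]$ gives $\mathcal V\ge w(y_i-2)/(2m)$. Thus $y_i^k\le2+8\log(Cm^4\kappa_\varepsilon^2)$ for all large $k$. ∎

Both $m$ and the condition number are needed inside the logarithm.

**Proposition 1.** There is an absolute constant $m_0$ with the following property. For all $m\ge m_0$, $n\ge1$, $\kappa\ge1$, and constant stepsizes $\gamma\le\mu/4$, some quadratic instance on the chain satisfies Assumptions 2 and 3 and has

$$\mathcal F\ge c\,\varepsilon\min\{m,\log(m\kappa)\}.$$

*Proof.* See Appendix A. ∎

### C. Case 2: Vector Decisions in the Smooth Setting

A second coordinate changes the order of growth, however close $\kappa$ is to one.

**Theorem 2.** Let $n\ge2$, $\kappa>1$, and $\beta=(\kappa-1)/(\kappa+1)$. For every $m\ge m_\kappa$, $\varepsilon>0$, and constant stepsize $\gamma\le\mu/6$, there is an instance on an $m$-node tree with degrees at most three that satisfies Assumptions 2 and 3 and has

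$$\mathcal F\ge c_\kappa\,\varepsilon\,m^{c\beta^4}.$$

We build a tree on which the iteration transports slowly varying profiles toward the root. A complex profile that grows as it travels solves this transport equation up to a small rotation. Convex objectives can reproduce that rotation along the curves that the decisions follow.

We use the $C^{1,1}$ Whitney extension theorem in the following form; see [15]. Suppose distinct points $y^a\in\mathbb R^2$, numbers $h^a$, and vectors $v^a$ satisfy, for all $a,b$,

$$
\|v^b-v^a\|\le\Lambda\|y^b-y^a\|,\qquad |h^b-h^a-\langle v^a,y^b-y^a\rangle|\le\Lambda\|y^b-y^a\|^2. \tag{12}
$$

Then some $h:\mathbb R^2\to\mathbb R$ has a $C\Lambda$-Lipschitz gradient and satisfies $\nabla h(y^a)=v^a$ for all $a$.

*Proof of Theorem 2.* Scale so that $\mu=1-\beta$ and $L=1+\beta$. Then $\gamma\le1$. It suffices to treat $\mathbb R^2=\mathbb C$, since further coordinates can be given the objective $\|\cdot\|^2/2$. Let $\delta=c_0\beta^2\le1/10$, where the absolute constant $c_0$ is fixed in Step 4.

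*Step 1: The tree.* Set $R_0=\delta^{-2}$ and $g_{-1}=0$. For $l\ge0$, let $\nu_l=1$ if $1+g_{l-1}\le\delta\sqrt{R_l}$, and $\nu_l=2$ otherwise. Put

$$g_l=(1+g_{l-1})/\nu_l,\qquad R_{l+1}=R_l+g_l.$$

We claim that

$$\tfrac\delta2\sqrt{R_l}\le g_l\le\delta\sqrt{R_l}. \tag{13}$$

This holds for $l=0$, and we proceed by induction. If $\nu_l=1$, the upper bound holds by definition, and the lower bound follows from $\sqrt{R_l}\le\sqrt{R_{l-1}}+\delta/2$. If $\nu_l=2$, the lower bound holds by definition. The upper bound holds because both $1$ and $g_{l-1}$ are at most $\delta\sqrt{R_l}$.

Consider the infinite rooted tree in which each node of depth $l$ has $\nu_l$ children. Put $\rho_i=R_l$ at the nodes of depth $l$. Then

$$
(\Delta\rho)_i=1,\qquad |\rho_j-\rho_i|\le\delta\sqrt{\rho_i}\le\delta^2\rho_i\quad\text{for }j\sim i. \tag{14}
$$

Let $N_l$ count the nodes of depth at most $l$. Summing $\Delta\rho=1$ over them gives $N_l=(N_{l+1}-N_l)g_l$. By (13),

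$$\log\frac{N_{l+1}}{N_l}\le\frac1{g_l}\le\frac{4g_l}{\delta^2R_l}\le\frac8{\delta^2}\log\frac{R_{l+1}}{R_l}.$$

Thus $N_l\le R_l^{8/\delta^2}$.

Put $T=m^{\delta^2/8}/4$, and take $m$ large enough that $T\ge R_0$. Keep the nodes with $\rho_i\le4T$, of which there are at most $m$. Attach a path to a deepest leaf to obtain exactly $m$ nodes. The deepest retained nodes have $\rho_i>3T$.

*Step 2: An approximate solution.* Let $K=\lceil T/\gamma\rceil$, $\tau_k=(K-k)\gamma$, and $\omega=1-\mathrm i\delta$, where $\mathrm i^2=-1$. On the infinite tree, define

$$s_i^k=F(\tau_k-\omega\rho_i),\qquad F(\zeta)=\zeta^{-1/4},\qquad 0\le k\le K,$$

using the principal branch. At $\zeta=\tau_k-\omega\rho_i$ we have $\operatorname{Im}\zeta=\delta\rho_i$. For $|h|\le\delta\rho_i/2$, Taylor's theorem gives

$$|F(\zeta+h)-F(\zeta)-hF'(\zeta)|\le\frac{3|h|^2}{\delta\rho_i}|F'(\zeta)|.$$

Apply this with $h=-\omega(\rho_j-\rho_i)$ for the at most three neighbors of $i$, and with $h=-\gamma$. By (14),

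$$|(\Delta s^k)_i+F'(\zeta)|\le11\delta|F'(\zeta)|,\qquad |s_i^{k+1}-s_i^k+\gamma F'(\zeta)|\le3\delta\gamma|F'(\zeta)|.$$

Since $\delta\le1/10$, it follows that

$$
|\gamma(\Delta s^k)_i-(s_i^{k+1}-s_i^k)|\le20\delta\,|s_i^{k+1}-s_i^k|. \tag{15}
$$

*Step 3: Arcs and chords.* Up to a positive factor, the points $s_i^0,\dots,s_i^K$ lie in order on the curve $x\mapsto F(x+\mathrm i\delta)$, $x\ge-1$. We show that every arc of this curve is at most $8\delta^{-1/4}$ times as long as its chord.

Take $x_1<x_2$, and let $\vartheta_j=\arg(x_j+\mathrm i\delta)$. If $\vartheta_1-\vartheta_2\le\pi/2$, the tangent directions lie within an angle of $5\pi/8$. The chord is then at least $\cos(5\pi/16)>1/2$ times the arc.

Otherwise $-1\le x_1<0$, so the first endpoint has modulus at least $2^{-1/8}$. The arguments of the endpoints differ by an angle between $\pi/8$ and $\pi/4$. The chord is therefore at least $2^{-1/8}\sin(\pi/8)>1/3$. The whole curve has length at most

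$$\tfrac14\int_{\mathbb R}\max\{|x|,\delta\}^{-5/4}dx=\tfrac52\delta^{-1/4},$$

which proves the claim.

*Step 4: Objectives and errors.* Fix a smooth function $\psi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Prescribe the messages and prices on the finite tree by

$$\hat y_i^k=\psi(\rho_i/T)s_i^k,\qquad u^k=\gamma\sum_{l<k}\Delta\hat y^l,$$

with $\hat y=0$ on the attached path. The price update holds by construction. At retained nodes, $\Delta\hat y$ has the same value as on the infinite tree. It remains to choose objectives whose responses to $u^k$ are close to $\hat y^k$.

First let $\rho_i\le T$, so that $(\Delta\hat y^k)_i=(\Delta s^k)_i$. Put

$$y^k=s_i^k-s_i^0,\qquad v^k=u_i^k-y^k,\qquad h^k=\sum_{l<k}\langle v^l,y^{l+1}-y^l\rangle.$$

By (15), $|v^{k+1}-v^k|\le20\delta|y^{k+1}-y^k|$. Let $\ell$ be the length of the polygon between $y^a$ and $y^b$. The left sides of (12) are at most $20\delta\ell$ and $20\delta\ell^2$, respectively. By Step 3, the points are distinct and (12) holds with $\Lambda=1280\sqrt\delta$.

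Choose $c_0$ so that the extension $h$ has a $\beta$-Lipschitz gradient, and let $f_i(y)=|y|^2/2+h(y)$. This function is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Since $\nabla f_i(y^k)=u_i^k$, its response to $u_i^k$ is $y^k$. The error is the constant $r_i^k=s_i^0$. It has modulus at most $C_\delta T^{-1/4}$, because $|\tau_0-\omega\rho_i|\ge\delta T/2$.

At every other node, take $f_i(y)=|y|^2/2$. For $\rho\ge T/2$ and $j=0,1,2$, the $j$th derivative of $\rho\mapsto\psi(\rho/T)F(\tau-\omega\rho)$ is at most $C_\delta T^{-1/4-j}$ in modulus, uniformly in $\tau$. By (14),

$$|\hat y_i^k|\le C_\delta T^{-1/4},\qquad |(\Delta\hat y^k)_i|\le C_\delta T^{-5/4}.$$

Since $K\gamma\le T+1$, both $y_i^k=u_i^k$ and $r_i^k$ are at most $C_\delta T^{-1/4}$ in modulus.

*Step 5: Conclusion.* Every objective has $\nabla f_i(0)=0$, so $z^\star=0$ and $u^0=u^\star$. All errors are at most $C_\delta T^{-1/4}$, whereas

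$$|y_{\rm root}^K|\ge|\omega R_0|^{-1/4}-C_\delta T^{-1/4}.$$

For large $m$, the ratio of these quantities is at least $c_\delta m^{\delta^2/32}$. Rescale the errors to size $\varepsilon$ and apply Lemma 1. ∎

The next two results show that this effect needs both a branching network and nonquadratic objectives.

**Theorem 3.** Suppose Assumptions 1–3 hold with $d=2$, so that the network is a chain or a ring. In every dimension, $\mathcal F\le C\kappa^5\varepsilon\log m$.

*Proof.* See Appendix B. ∎

**Proposition 2.** Suppose Assumptions 1–3 hold and every $f_i$ is quadratic. In every dimension and on every network, $\mathcal F\le C\sqrt\kappa\,\varepsilon\log^3(m\kappa)$.

*Proof.* See Appendix C. ∎

### D. Feasible Points from Algorithm 1: The Dichotomy

Fix $\mu$ and a constant stepsize $\gamma\le\mu/(2d)$. Let $E(m;n,d,\kappa)$ be the supremum of $\mathcal F/\varepsilon$ over all networks and objectives with these parameters that satisfy Assumptions 2 and 3.

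**Theorem 4.** Fix $n\ge1$, $d\ge2$, and $\kappa\ge1$. As $m\to\infty$, uniformly in $\gamma$,

$$
E(m;n,d,\kappa)=\begin{cases}\Theta(\log m)&\text{if }n=1,\ \ d=2,\ \text{ or }\ \kappa=1,\\[2pt] m^{\Theta(1)}&\text{otherwise.}\end{cases}
$$

*Proof.* Proposition 1 gives the logarithmic lower bound in all cases. Theorems 1 and 3 give the matching upper bound for $n=1$ and for $d=2$.

If $\kappa=1$, each objective is $\mu\|y\|^2/2$ plus an affine function. The projection of a run onto any unit vector is then a scalar run with $\kappa_\varepsilon=1$. Apply Theorem 1 to each vector of a finite $1/2$-net of the unit sphere.

In the remaining case, combine Theorem 2 with Lemma 1. ∎

## V. Conclusion

For smooth, unconstrained, strongly convex problems, we determined when bounded errors leave every local feasible point within $O(\varepsilon\log m)$ of the optimum. In terms of dimension, degree, and conditioning, this happens exactly for scalar decisions, for chains and rings, and for condition number one. In the scalar case, neither smoothness nor the absence of constraints is needed.

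The exponent in Theorem 2 is small, and its optimal value remains open. The lower bounds concern the iterates of Algorithm 1 under adversarial errors. They make no claim about a particular quantizer or about other algorithms.

## Appendix A: Proof of Proposition 1

Take $\mu=1$ and $f_i(y)=c_i\|y\|^2/2$, where $c_i=\theta^{i-1}$ and $\theta=\min\{2,\kappa^{1/m}\}$. We work in one coordinate.

Put $S_i=c_1+\dots+c_i$, $\rho_1=1$, and $\rho_{i+1}=\rho_i+S_i$. For $i<m$ we have $(\Delta\rho)_i=c_i$. Since $S_1=1$ and $S_i\le3S_{i-1}\le3\rho_i$ for $i\ge2$, we have $\rho_{i+1}\le4\rho_i$. Moreover,

$$S_i^2\le2\sum_{l\le i}c_lS_l\le2c_i\rho_{i+1}\le8c_i\rho_i. \tag{16}$$

Let $T=\rho_{m-1}$. Define $\ell(\sigma)=\log(T/\sigma)-1+\sigma/T$ for $0<\sigma\le T$, and $\ell(\sigma)=0$ for $\sigma>T$. This function is $C^1$, with $|\ell'|\le1/\sigma$ and, away from $T$, $|\ell''|\le1/\sigma^2$. For $\rho\ge1$ and $\tau\ge0$, set

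$$H(\rho,\tau)=(\rho-\tau)\,\ell(\rho+\tau).$$

Both $H_\rho$ and $-H_\tau$ are within $1$ of $\ell(\rho+\tau)$. Also $|H_{\rho\rho}|,|H_{\tau\tau}|\le3/(\rho+\tau)$ whenever $\rho+\tau\ne T$.

With $K=\lceil T/\gamma\rceil$ and $\tau_k=(K-k)\gamma$, define

$$w_i^k=H(\rho_i,\tau_k),\qquad u^k=\Delta w^k,\qquad \hat y^k=(w^{k+1}-w^k)/\gamma.$$

Then $u^0=0=u^\star$, and the price update holds for $k<K$. For $i<m$, Taylor's theorem and (16) show that $y_i^k=u_i^k/c_i$ and $\hat y_i^k$ are both within $C$ of $\ell(\rho_i+\tau_k)$. For $i=m$, both vanish. Thus all errors are at most $C$, while $y_1^K\ge\log T-C$.

Since $T\ge\max\{m-1,\theta^{m-3}\}$, rescaling and Lemma 1 complete the proof. ∎

## Appendix B: Proof of Theorem 3

Take $\mu=1$, so $\gamma\le1/4$. Extend the objectives and the run to the integer line, periodically for a ring and by even reflection for a chain. The extension is a run of Algorithm 1 on $\mathbb Z$.

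Let $N=\lceil1/\gamma\rceil$. For a node $i_0$, a time $k_0$, and an integer $R\ge1$ with $NR^2\le k_0$, define

$$Q_R=\{(i,k):\ |i-i_0|\le R,\ \ k_0-NR^2\le k\le k_0\}.$$

The quantity $\gamma|Q_R|$ is comparable to $R^3$. Let $\Omega_R(y)$ be the root-mean-square deviation of $y$ from its mean on $Q_R$. In Steps 1 and 2, $R$ is a multiple of $32$.

*Step 1: Error-free runs.* Let $v$ be the decisions of a run whose errors vanish on $Q_R$. We show that

$$
\Omega_\rho(v)\le C\sqrt{\kappa\rho/R}\ \Omega_R(v)\qquad\text{for }1\le\rho\le R/4. \tag{17}
$$

Let $\bar v$ be the mean of $v$ on $Q_R$. Put $g_i=v_{i+1}-v_i$, $\Gamma_i=\|g_i\|^2+\|g_{i-1}\|^2$, and

$$D_i=f_i(\bar v)-f_i(v_i)-\langle\nabla f_i(v_i),\bar v-v_i\rangle\in\big[0,\tfrac\kappa2\|v_i-\bar v\|^2\big].$$

As a function of the price, $D_i$ has the $1$-Lipschitz gradient $v_i-\bar v$. At points of $Q_R$ with $|i-i_0|<R$, therefore,

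$$D_i^{k+1}-D_i^k\le\gamma\langle v_i-\bar v,(\Delta v)_i\rangle+\tfrac{\gamma^2}2\|(\Delta v)_i\|^2\le\tfrac\gamma2\big(\Delta\|v-\bar v\|^2\big)_i-\tfrac\gamma4\Gamma_i,$$

with the right sides evaluated at time $k$.

Multiply by a nonnegative cutoff that equals $1$ on $Q_{R/2}$, and that vanishes at the first time of $Q_R$ and for $|i-i_0|\ge3R/4$. Choose it with second spatial differences at most $C/R^2$ and time increments at most $C\gamma/R^2$ in modulus. Summation by parts gives

$$\gamma\sum_{Q_{R/2}}\Gamma_i^k\le C\kappa R\,\Omega_R(v)^2. \tag{18}$$

Next put $p_i^k=(v_i^{k+1}-v_i^k)/\gamma$. At the same points, (2) gives $\langle p_i,(\Delta v)_i\rangle\ge\|p_i\|^2$. Choose $\chi_i\in[0,1]$ with increments at most $C/R$, equal to $1$ for $|i-i_0|\le R/4$ and to $0$ for $|i-i_0|\ge R/2-1$. Let

$$P^k=\sum_i\chi_i^2\|g_i^k\|^2,\qquad \sigma_i=(\chi_i^2+\chi_{i-1}^2)/2.$$

Expanding the square and summing by parts,

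$$
\begin{aligned}
P^{k+1}-P^k&\le-2\gamma\sum_i\sigma_i\langle(\Delta v)_i,p_i\rangle-\gamma\sum_i(\chi_i^2-\chi_{i-1}^2)\langle g_i+g_{i-1},p_i\rangle+4\gamma^2\sum_i\sigma_i\|p_i\|^2\\
&\le-\frac\gamma2\sum_i\sigma_i\|p_i\|^2+\frac{C\gamma}{R^2}\sum_{|i-i_0|\le R/2}\Gamma_i.
\end{aligned}
$$

The second line uses $4\gamma\le1$, $|\chi_i^2-\chi_{i-1}^2|\le C\sqrt{\sigma_i}/R$, and Young's inequality.

Put $\Lambda=\kappa\Omega_R(v)^2/R$. By (18), $P^k\le C\Lambda$ at some time of $Q_{R/2}$ that precedes $Q_{R/4}$. Summing from that time shows that $P^k\le C\Lambda$ at all times of $Q_{R/4}$, and that $\gamma\sum_{Q_{R/4}}\|p_i^k\|^2\le C\Lambda$.

By Cauchy–Schwarz, the first bound limits the spatial oscillation of $v$ in $Q_\rho$ to $C\sqrt{\rho\Lambda}$ at each time. By the second, some node of $Q_\rho$ has $\gamma\sum_k\|p_i^k\|^2\le C\Lambda/\rho$. The decision at that node varies by at most $C\sqrt{\rho\Lambda}$ during $Q_\rho$. This proves (17).

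*Step 2: Removing errors.* Let $v$ be the decisions of the run on $\mathbb Z$ obtained from the given one by setting the errors in $Q_R$ to zero. Put

$$\bar r=r\mathbf 1_{Q_R},\qquad a=y-v,\qquad w^k=\gamma\sum_{l<k}(a^l+\bar r^l).$$

These vectors have finite support at each time. The two price vectors differ by $e=\Delta w$, and we have $\langle e,a\rangle\ge\|a\|^2$ and $\|e\|\le\kappa\|a\|$. Hence $\mathcal E^k=\sum_i\|w_{i+1}^k-w_i^k\|^2$ satisfies

$$\mathcal E^{k+1}-\mathcal E^k\le-2\gamma\langle e,a+\bar r\rangle+\gamma\|a+\bar r\|^2\le-\tfrac\gamma2\|a\|^2+C\gamma\kappa^2\|\bar r\|^2.$$

Summing over $k$ shows that the root mean square of $y-v$ on $Q_R$ is at most $C\kappa\varepsilon$.

*Step 3: Iteration over scales.* Choose a multiple $B$ of $32$, with $B\le C\kappa$, such that the factor in (17) is at most $1/2$ when $R=B\rho$. Steps 1 and 2 give

$$\Omega_\rho(y)\le\tfrac12\Omega_{B\rho}(y)+C\kappa^{5/2}\varepsilon.$$

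The run is bounded by Lemma 1, and the number of available scales tends to infinity with $k_0$. Thus $\limsup_{k_0}\Omega_{B^j}(y)\le C\kappa^{5/2}\varepsilon$ for every $j\ge0$ and every $i_0$. The means on $Q_{B^j}$ and $Q_{B^{j+1}}$ differ by at most $CB^{3/2}\Omega_{B^{j+1}}(y)$, which is eventually at most $C\kappa^4\varepsilon$.

At the smallest scale, $\|y_i^{k+1}-y_i^k\|\le\gamma(\|(\Delta y^k)_i\|+4\varepsilon)$. Hence $y_{i_0}^{k_0}$ is within $C(\Omega_1(y)+\varepsilon)$ of the mean on $Q_1$.

Let $J$ be the least integer with $B^J\ge m$. The boxes of radius $B^J$ around any two original nodes lie in one box of radius $B^{J+1}$. Chaining the means gives

$$\limsup_k\max_{i,j}\|y_i^k-y_j^k\|\le C\kappa^4\varepsilon\log m.$$

Finally, $\sum_j\nabla f_j(y_j^k)=\sum_ju_j^k=0$, so

$$m\|y_i^k-z^\star\|\le\Big\|\sum_j\big(\nabla f_j(y_i^k)-\nabla f_j(y_j^k)\big)\Big\|\le m\kappa\max_j\|y_i^k-y_j^k\|.$$

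The theorem follows. ∎

## Appendix C: Proof of Proposition 2

Take $\mu=1$, and assume without loss of generality that $d\le m$. Let $Q$ be the block diagonal matrix of the Hessians $Q_i$. Put $A=Q^{-1}W/(2d)$ and $\theta=2d\gamma\le1$. The deviations $x_i=y_i-z^\star$ obey $x^{k+1}=x^k-\theta A(x^k+r^k)$. The effect of the initial point decays by (4), so

$$\mathcal F\le\varepsilon\sum_{k\ge0}\|\theta A(I-\theta A)^k\|_\infty.$$

Here $\|\cdot\|_\infty$ is the operator norm induced by $\max_i\|x_i\|$ on $(\mathbb C^n)^m$.

The matrix $Q^{1/2}AQ^{-1/2}$ is symmetric, with spectrum in $\{0\}\cup[1/(2\kappa m^3),1]$. For any function $p$ on this spectrum,

$$\|p(A)\|_\infty\le\sqrt{m\kappa}\,\max|p|. \tag{19}$$

Let $S(w)=(I-wA)^{-1}$, where $\operatorname{Re}w<1$. Suppose $x=S(w)h\ne0$, and let $i$ maximize $\|x_i\|$. The number $b=x_i^*(Wx)_i/(2d\,x_i^*Q_ix_i)$ lies in the disk $|b-1/2|\le1/2$. It satisfies $(1-wb)\,x_i^*Q_ix_i=x_i^*Q_ih_i$, and

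$$|1-wb|\ge|1-w/2|-|w|/2\ge\frac{1-\operatorname{Re}w}{1+|w|}.$$

Cauchy–Schwarz in the $Q_i$ inner product gives

$$\|S(w)\|_\infty\le\sqrt\kappa\,\frac{1+|w|}{1-\operatorname{Re}w}. \tag{20}$$

Let $\eta=1/(2+\log m)$, and write $\varphi=\arg(w-3/4)$. For $|\varphi|\ge\pi/4$ and $\lambda\in[0,1]$ we have $|1-w\lambda|\ge1/(4\sqrt2)$. By (19), $\|S(w)\|_\infty\le C\sqrt{m\kappa}$ there. On the rays $|\varphi|=\pi/2+\eta$, (20) gives the bound $C\sqrt\kappa/\eta$. The three-lines theorem in the variable $\log(w-3/4)$ then gives the bound $C\sqrt\kappa/\eta$ on the rays $|\varphi|=\pi/2-\eta$.

Close the last two rays into a triangle by the line $\operatorname{Re}w=(2m\kappa)^5$. By (19), $S$ varies by at most $2$ along this side, so the same bound holds on the whole boundary. The triangle encloses the reciprocals of all nonzero eigenvalues of $A$.

For $z=1/w$ with $w$ on this boundary, $|1-\theta z|\le1-\theta+\theta|1-z|$ implies

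$$\sum_{k\ge0}|\theta z(1-\theta z)^k|\le\frac{|z|}{1-|1-z|}\le\frac{2|w|}{2\operatorname{Re}w-1}.$$

These polynomials vanish at $z=0$, and $(zI-A)^{-1}=wS(w)$. Cauchy's formula therefore yields

$$\frac{\mathcal F}\varepsilon\le\frac1\pi\oint\frac{\|S(w)\|_\infty}{2\operatorname{Re}w-1}\,|dw|\le C\sqrt\kappa\,\eta^{-2}\log(m\kappa).$$

This proves the proposition. ∎

## References

[1] H. Abeynanda, C. Weeraddana, G. H. J. Lanel, and C. Fischione, "On the primal feasibility in dual decomposition methods under additive and bounded errors," arXiv:2111.02525.

[2] I. Necoara and V. Nedelcu, "Rate analysis of inexact dual first-order methods: Application to dual decomposition," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Y. Su, Z. Wang, M. Cao, M. Jia, and F. Liu, "Convergence analysis of dual decomposition algorithm in distributed optimization: Asynchrony and inexactness," arXiv:2103.02784.

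[4] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[5] M. Egert, J. Giesselmann, and M. Hoffmann, "Quantitative maximal $L^p$-regularity for generators of real contraction semigroups," arXiv:2610.23357.

[6] H. Brézis, "Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations," in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971.

[7] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, vol. 30, 2009.

[8] D. Spector and C. B. Stockdale, "The weak-type (1,1) bound for the Hardy–Littlewood maximal function is $O(\sqrt n\log n)$," arXiv:2609.05377.

[9] J. Frehse and J. Meinel, "An irregular complex-valued solution to a scalar linear parabolic equation," *Int. Math. Res. Not.*, 2008.

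[10] C. Mooney, "Singularities of complex-valued solutions to linear parabolic equations," arXiv:1805.02419.

[11] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[12] S. Campanato, "Equazioni paraboliche del secondo ordine e spazi $\mathcal L^{2,\theta}(\Omega,\delta)$," *Ann. Mat. Pura Appl.*, vol. 73, 1966.

[13] J. Nečas and V. Šverák, "On regularity of solutions of nonlinear parabolic systems," *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, vol. 18, 1991.

[14] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton Univ. Press, 1970.

[15] E. Le Gruyer, "Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space," *Geom. Funct. Anal.*, vol. 19, 2009.
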